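\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Landmark preconditioning: Beating extragradient\\ with nearly linear memory in monotone games}
\author{Claude}
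\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secant methods for differentiable games, such as MultiLRSGA, store $d^2$ numbers, where $d$ is the total dimension of the strategies. Extragradient stores $O(d)$ numbers, but its number of gradient evaluations is linear in the condition number $\kappa$. We prove that nearly linear memory is enough to make the dependence on $\kappa$ smaller than any power. For strongly monotone Lipschitz games with any number of players, a randomized gradient-only method finds the Nash equilibrium to relative accuracy $\varepsilon$ with $O(d\log^2(d\kappa)+d\log(1/\varepsilon))$ bits of memory and $O_\beta(d^{C/\beta}\kappa^{\beta}\log(1/\varepsilon))$ evaluations, for every $\beta\in(0,1)$. No initial guess of the Jacobian is needed. The underlying theorem holds for monotone operators that need not be continuous. For Lipschitz convex minimization it replaces the $\varepsilon^{-2}$ queries of gradient descent by $O_\beta(d^{C/\beta}\varepsilon^{-\beta})$, still with nearly linear memory. The key lemma shows that the gradients near one well-chosen point, a landmark, define a preconditioner that is valid far from that point. The method stores the point and recomputes the matrix.
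\end{abstract}

\section{Introduction}

In a differentiable game, the Jacobian of the game gradient has a symmetric part and an antisymmetric part, and the latter makes gradient play rotate~\cite{balduzzi,letcher}. If the game is strongly monotone with condition number $\kappa$, extragradient~\cite{korpelevich} overcomes the rotation and converges in $O(\kappa\log(1/\varepsilon))$ gradient evaluations. This is optimal when the dimension $d$ is unrestricted~\cite{zhang}. When $\kappa$ is large compared with $d$, methods that learn the geometry of the game do much better. Cutting-plane methods depend on $\kappa$ only logarithmically~\cite{nor}, and quasi-Newton proximal extragradient is globally superlinear when the Jacobian is regular~\cite{jiang}. Both store a dense $d\times d$ matrix.

The same cost appears in the secant versions of symplectic gradient adjustment, LRSGA~\cite{vater} and its $h$-player extension MultiLRSGA~\cite{multi}. Foglia, Colao and Borz\`i conclude~\cite{multi} by identifying the size of the secant matrices as the obstacle to scalability. Limited-memory variants, which keep a few secant pairs, have been analysed locally~\cite{lmmulti} and within inexact second-order schemes~\cite{agafonov}. As far as we know, none of them has a worst-case guarantee of smaller order than that of extragradient. This leaves a basic question. Is a dense matrix needed to escape the polynomial dependence on $\kappa$?

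For convex minimization, Woodworth and Srebro~\cite{ws} posed the problem of trading memory against queries, including whether gradient descent can be improved with nearly linear memory. Subquadratic memory is now known to cost a polynomial factor in $d$~\cite{marsden,bzjlower,chenpeng,menart}. For the more general feasibility problem, Blanchard~\cite{blanchard} proved that nearly linear memory forces essentially the $\varepsilon^{-2}$ queries of gradient descent, down to accuracy $\exp(-d^{o(1)})$. The best positive result known to us is the recursive cutting-plane method of Blanchard, Zhang and Jaillet~\cite{bzjupper}. With $d\log^2(1/\varepsilon)$ bits, its query bound is exponential in $d/\log(1/\varepsilon)$. This evidence suggests that dense storage is necessary.

We prove that it is not. With $\ell=\log(2d/\varepsilon)$, Theorem~\ref{thm:main} solves any normalized monotone problem to accuracy $\varepsilon$ using
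\[
O(d\ell^2)\ \text{bits}\qquad\text{and}\qquad \exp\Big(O\big(\sqrt{\ell\log(d\ell)}\big)\Big)\ \text{queries}.
\]
For games, this beats extragradient once $\kappa$ exceeds a fixed polynomial in $d$, and it gives $\kappa^{o(1)}\log(1/\varepsilon)$ evaluations when $\kappa$ is superpolynomial in $d$ (Corollary~\ref{cor:games}). For convex functions it shows that Blanchard's lower bound does not extend from feasibility to minimization (Corollary~\ref{cor:convex}).

Like a secant method, the algorithm builds a matrix by rank-one updates. All the vectors in these updates are gradients near a single point, so each can be replaced in memory by a short address and evaluated again when needed. The main work is to prove that one point is enough. The proof also uses several known tools: randomized smoothing~\cite{duchi}, averaging of points on a monotone graph~\cite{bss,nor}, online row sampling~\cite{cmp}, and modular linear algebra in small space~\cite{lny}. Our truncation step combines the homogenization of Andersen and Ye~\cite{andersen} with a radial search in the manner of Renegar~\cite{renegar}.

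Section~\ref{sec:setting} fixes the problem and the memory model. Section~\ref{sec:method} constructs the method. Section~\ref{sec:analysis} proves the key lemma and then the complexity theorem. Section~\ref{sec:comparison} compares the result with other bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem setting and notation}\label{sec:setting}

Player $i\in\{1,\dots,h\}$ minimizes $f_i(w)$ over $x_i\in S_i\subseteq\R^{d_i}$, where $w=(x_1,\dots,x_h)\in\R^d$ and each $S_i$ is closed and convex. The game gradient is $F=(\nabla_{x_1}f_1,\dots,\nabla_{x_h}f_h)$. It is monotone if $\ip{F(w)-F(w')}{w-w'}\ge0$ for all $w,w'$, and $\mu$-strongly monotone if this product is at least $\mu\norm{w-w'}^2$. We work with the following normalization, to which both corollaries will be reduced.

\begin{assumption}\label{ass:main}
The map $F:\R^d\to\R^d$ is monotone and satisfies $\norm{F(w)}\le1+\norm w$. There is $w^\star$ with $\norm{w^\star}\le1$ such that $\ip{F(w)}{w-w^\star}\ge0$ for all $w$.
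\end{assumption}

We use the memory model of~\cite{ws,marsden}. Between queries, an algorithm retains a bit string of bounded length. The string determines the next query $w$, and the next string is an arbitrary randomized function of the current one and of $F(w)$. The final string determines the output. Any random bits that our algorithm reuses are counted in its memory.

Norms are Euclidean or spectral, $\norm u_M^2=\ip{Mu}u$, and logarithms are to base two. The letter $C$ denotes absolute constants. For $\varepsilon\in(0,1/2]$, put
\begin{equation}\label{eq:parameters}
\begin{gathered}
\ell=\log\frac{2d}{\varepsilon},\qquad
\log R=\Big\lceil C_0\sqrt{\ell\log(d\ell)}\Big\rceil,\qquad
J=\Big\lceil\frac{8\ell}{\log R}\Big\rceil+32,\\
U=R^{J+3},\qquad b=\lceil C_1J\log U\rceil,\qquad r=R^{1/5},\qquad \Lambda=R^{1/20}.
\end{gathered}
\end{equation}
Here $C_0$ and then $C_1$ are sufficiently large absolute constants. Note that $J\log R=O(\ell)$ and $Jb=O(\ell^2)$. The letter $P$ denotes quantities bounded by $(d+J+\log R)^C$, and it may change from line to line. Since $R\ge(d\ell)^{C_0/2}$, we choose $C_0$ so that each of the finitely many $P$ below is at most $R^{1/100}/2$.

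We write $[z]$ for the result of rounding each entry toward zero to a multiple of $2^{-b}$. For $0\le j\le J$, $B_j$ is the ball of radius $R^{J+3-j}$ about the origin. Finally,
\[
\omega(z)\coloneqq1+\norm z^2/R^2 .
\]

\section{The Landmark Method}\label{sec:method}

\subsection{From a stored matrix to a recomputed matrix}

The method constructs maps $G_j:B_j\to\R^d$, called stages, starting from
\[
G_0(z)\coloneqq\Big[\frac1{4R}F\big([z]/R\big)\Big].
\]
Each stage is a deterministic subroutine that calls the previous one, and $G_j(z)=G_j([z])$. The stage $G_{j+1}$ is a preconditioned version of $G_j$. It comes with a map $\pi_j:B_{j+1}\to B_j$ that carries points back and divides their error by a power of $R$. The preconditioner is never stored. Its entries are recomputed from $G_j$ one at a time.

\subsection{Construction of the method}\label{subsec:construction}

Write $G=G_j$, with $j<J$. Let $k=40(d+\log R)$, and let $\xi$ have density $\varrho$ proportional to $(1-4\norm\xi^2)_+^k$. Thus $\norm\xi\le1/2$. Define
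\[
\bar G(x)\coloneqq\E\,G(x+\xi),\qquad H(x)\coloneqq D\bar G(x).
\]
Let $\prox(w)$ solve the variational inequality for $x\mapsto x+R\bar G(x)-w$ on the ball $\norm x\le R^2$. Section~\ref{sec:analysis} shows that the following steps are well defined and can be carried out within the stated resources.

\paragraph{Step 1: the landmark.}
Let $v_1,\dots,v_R$ be independent and uniform in the unit ball, and consider the noisy proximal iteration
\begin{equation}\label{eq:noisy}
X_0=0,\qquad X_t=\prox\big(X_{t-1}+\sqrt R\,v_t\big).
\end{equation}
Let $(X,v)=(X_t,v_t)$ for an independent uniform $t\in\{1,\dots,R\}$. Compute a point $\bar x$ within $R^{-20}$ of a sample of $X$, and a point $c$ within $R^{-20}$ of $m\coloneqq\E X$. We call $\bar x$ the landmark.

\paragraph{Step 2: rank-one updates.}
The rounded point $[\bar x+\xi]$ takes at most $2^{2db}$ values. Hence there is a map $\Phi_{\bar x}$ from the field with $2^{4db}$ elements to these values that sends the uniform law to within total variation $2^{-2db}$ of the law of $[\bar x+\xi]$. Draw two uniform field elements $a_0,a_1$. Identify $1,\dots,n$, where $n=R^{20}$, with distinct field elements, and put
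\[
y_i\coloneqq G\big(\Phi_{\bar x}(a_0+i\,a_1)\big).
\]
These vectors are pairwise independent. Start from $M=R^{-2}I$ and visit $i=1,\dots,n$ in order, skipping zero vectors. Let $\sigma_i$ be the power of two with $\sigma_i\le\norm{y_i}_{M^{-1}}<2\sigma_i$. With probability $\sigma_i/n$, keep $i$ and update
\begin{equation}\label{eq:update}
M\leftarrow M+\sigma_i^{-2}y_iy_i^\top .
\end{equation}
Only $\bar x,c,a_0,a_1$ and the kept pairs $(i,\log\sigma_i)$ are stored.

\paragraph{Step 3: change of variables.}
Let $T_0$ be the upper triangular matrix with positive diagonal and $T_0^\top MT_0=I$. Define
\[
T\coloneqq\big[R^{-99/100}T_0\big],\qquad G'(z)\coloneqq T^\top G(c+Tz).
\]

\paragraph{Step 4: radial truncation.}
Given $z\in B_{j+1}$, replace it by $[z]$ and let $\chi(\tau)=\ip{G'(\tau z)}{\tau z}$. If $\chi(1)\le\Lambda$, put $s=\tau=1$ and $g=G'(z)$. Otherwise, $b$ bisection steps on $[0,1]$ give $\tau_+-\tau_-=2^{-b}$ with $\chi(\tau_-)\le\Lambda<\chi(\tau_+)$. Choose convex weights with $\theta_-\chi(\tau_-)+\theta_+\chi(\tau_+)=\Lambda$, let $\tau$ be an endpoint of weight at least $1/2$, and put
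\[
s=1/\tau_+,\qquad g=\theta_-G'(\tau_-z)+\theta_+G'(\tau_+z).
\]
In both cases, set
\begin{equation}\label{eq:next}
G_{j+1}(z)\coloneqq\Big[\frac r{2\Lambda}\,s\,g\Big],\qquad \pi_j(z)\coloneqq[c+\tau Tz].
\end{equation}
After $J$ stages, the output is $\widehat w=R^{-1}\pi_0(\pi_1(\cdots\pi_{J-1}(0)))$.

\subsection{Interpretation}

Gradients near an arbitrary point can be uninformative. For a piecewise affine convex function they are usually all equal. The proximal map behaves differently, because it sends large regions onto the kinks. If the iterates~\eqref{eq:noisy} are confined in some directions, then the derivative $(I+RH(X))^{-1}$ of the proximal map is small in those directions on average. Monotonicity prevents cancellation in this average. So at a typical $X$ the derivative is small in all those directions at once, and the gradients near $X$ detect all of them.

Some of these gradients occur with probability only $R^{-O(1)}$. Step~2 spends $R^{O(1)}$ evaluations to find them, but it does so once. Afterwards an evaluation of $G_{j+1}$ needs only $(d\ell)^{O(1)}$ evaluations of $G_j$. The total cost is therefore $R^{O(1)}(d\ell)^{O(J)}$, and~\eqref{eq:parameters} balances the two factors.

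\section{Global Convergence Analysis}\label{sec:analysis}

\subsection{Regular stages and the smoothed map}

\begin{definition}\label{def:regular}
A stage $G:B_j\to\R^d$ is \emph{regular}, with solution $z^\star$ and defect $\delta$, if $\norm{z^\star}\le R$ and there are a point $z^\circ$ with $\norm{z^\circ}\le R$ and a matrix $A$ with $|\ip{Au}u|\le\norm u^2$ for all $u$, such that for all $z,z'\in B_j$
\begin{gather}
\ip{G(z)-G(z')}{z-z'}\ge-\delta,\qquad \ip{G(z)}{z-z^\star}\ge-\delta,\label{eq:monotone}\\
\norm{G(z)}\le R^2\omega(z),\label{eq:growth}\\
\norm{G(z)-Az}\le\ip{G(z)}{z-z^\circ}+\omega(z).\label{eq:frozen}
\end{gather}
\end{definition}

The matrix $A$ may have a large antisymmetric part. Like the frozen correction in~\cite{multi}, it is used only in the analysis.

We always assume $\delta\le2^{-b/2}$, and we call a quantity \emph{negligible} if it is at most $U^C(\delta+2^{-b})$. For large $C_1$, negligible quantities are smaller than any prescribed fixed power of $1/U$.

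The stage $G_0$ is regular with $z^\star=Rw^\star$, $z^\circ=0$, $A=0$ and defect at most $U^C2^{-b}$. Only~\eqref{eq:frozen} needs comment. Before rounding, monotonicity gives, for $\norm u\le1$,
\[
\ip{G_0(z)}u\le\ip{G_0(z)}z+\frac{\norm z+1}{2R}\le\ip{G_0(z)}z+\frac{\omega(z)}2 .
\]
We take the supremum over $u$ and absorb the rounding into the remaining $\omega(z)/2$.

Until Section~\ref{subsec:global}, fix a regular stage $G=G_j$ with $j<J$. Put
\[
N(z)\coloneqq G(z)-Az,\qquad \nu(x)\coloneqq\E\norm{N(x+\xi)}.
\]
For $\norm z\le R^2+2$, conditions~\eqref{eq:growth} and~\eqref{eq:frozen} give $\norm{G(z)}\le R^5$ and $\norm{N(z)}\le R^8$.

\begin{lemma}\label{lem:smooth}
There is a vector function $\psi$ with $\norm\psi\le8k$ such that, for $\norm x\le R^2$,
\begin{gather}
\big\lVert H(x)-\E[G(x+\xi)\psi(\xi)^\top]\big\rVert\le R^{-2},\qquad
\norm{H(x)-A}\le8k\,\nu(x)+1,\label{eq:score}\\
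\E\ip{G(x+\xi)}\xi\le\tfrac12\nu(x)+\tfrac14,\qquad
\nu(x)\le2\ip{\bar G(x)}{x-z^\circ}+3\omega(x).\label{eq:nu}
\end{gather}
On this ball $H$ is $R^6$-Lipschitz and $\ip{H(x)u}u\ge-R^{-2}\norm u^2$. Also $\int\norm{\nabla\varrho}\le P$.
\end{lemma}

\begin{proof}
The integral of $(1-4\norm\xi^2)_+^k$ is at least $2^{-d}(3/4)^k$ times the volume of its support. Hence the integrals of $\norm{\nabla\varrho}$ and $\norm{\nabla^2\varrho}$ over the shell $4\norm\xi^2>1/2$ are at most $Ck^22^d(2/3)^k\le R^{-20}$. Off the shell, $\norm{\nabla\varrho}\le8k\varrho$ and $\norm{\nabla^2\varrho}\le Ck^2\varrho$. Let $\psi=-\nabla\varrho/\varrho$ off the shell and $\psi=0$ on it. The identities
\[
H(x)=-\int G(x+\xi)\nabla\varrho(\xi)^\top d\xi,\qquad
H(x)-A=-\int N(x+\xi)\nabla\varrho(\xi)^\top d\xi
\]
give~\eqref{eq:score}. Differentiating once more gives the Lipschitz bound, even for $\norm x\le R^2+1$.

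The map $\bar G$ inherits the first inequality of~\eqref{eq:monotone}. For a unit vector $u$ and $t=R^{-9}$, Taylor's formula gives $t^2\ip{H(x)u}u\ge-\delta-R^6t^3$. This proves the lower bound on $H$.

Since $\E\xi=0$, we have $\E\ip{G(x+\xi)}\xi=\E\ip{N(x+\xi)}\xi+\E\ip{A\xi}\xi\le\nu(x)/2+1/4$. Averaging~\eqref{eq:frozen} at $z=x+\xi$ then gives
$\nu(x)\le\ip{\bar G(x)}{x-z^\circ}+\nu(x)/2+\omega(x)+1/2$, which completes~\eqref{eq:nu}.
\end{proof}

In particular, $x\mapsto x+R\bar G(x)$ is $(1-1/R)$-strongly monotone on the ball. So $\prox$ is well defined and $(1-1/R)^{-1}$-Lipschitz. From now on $Z\coloneqq X+\xi$, with $\xi$ independent of $(X,v)$. Thus $\E Z=m$.

\begin{proposition}\label{prop:landmark}
The iterates~\eqref{eq:noisy} satisfy $\norm{X_t}\le CR^{3/2}$, and
\begin{equation}\label{eq:certificate}
\E\,\omega(Z)\le C,\qquad \E\,\nu(X)\le C,\qquad
\E\ip{G(Z)}{Z-y}\le C\omega(y)\quad\text{for all }y\in\R^d .
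\end{equation}
Step~1 can be carried out with $R^{O(1)}$ evaluations of $G$ and $O(db)$ additional bits, with failure probability at most $1/R$.
\end{proposition}

\begin{proof}
Let $W_t=X_{t-1}+\sqrt R\,v_t$. For $\norm y\le R^2$, the variational inequality gives
\begin{equation}\label{eq:prox}
2R\ip{\bar G(X_t)}{X_t-y}\le\norm{W_t-y}^2-\norm{X_t-y}^2 .
\end{equation}
Take $y=z^\circ$. By~\eqref{eq:nu} and $\nu\ge0$, the left side is at least $-3R\,\omega(X_t)$. Since $\omega(x)\le3+2\norm{x-z^\circ}^2/R^2$,
\[
(1-6/R)\norm{X_t-z^\circ}^2\le\norm{W_t-z^\circ}^2+9R .
\]
Iterating for $t\le R$ gives $\norm{X_t}\le CR^{3/2}$. Because $\E\norm{W_t-y}^2\le\E\norm{X_{t-1}-y}^2+R$, it also gives $\E\norm{X_t}^2\le CR^2$.

The iterates are therefore interior, so $X_t+R\bar G(X_t)=W_t$ and~\eqref{eq:prox} holds for every $y$. Summing over $t$ gives $\E\ip{\bar G(X)}{X-y}\le\omega(y)/2$. With $y=z^\circ$, the second part of~\eqref{eq:nu} yields $\E\nu(X)\le C$. The first part then yields the last claim in~\eqref{eq:certificate}.

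To compute $\prox(w)$ for $\norm w\le2R^2$, repeat the step $x\leftarrow x-\eta\,(x+RG(x+\xi)-w)$ with fresh $\xi$, project on the ball, and round. By strong monotonicity, the mean squared error after $t$ steps is at most $4(1-\eta)^tR^4+\eta R^{O(1)}$, apart from rounding. Thus any fixed power of $1/R$ is reached in $R^{O(1)}$ steps. Errors in~\eqref{eq:noisy} accumulate by a factor at most $4R$, by the Lipschitz bound on $\prox$. This gives $\bar x$. Averaging $R^{O(1)}$ independent runs gives $c$, and Markov's inequality bounds the failure probability.
\end{proof}

\subsection{Control of the rank-one updates}

The matrix $M$ must be large enough to dominate $H(\bar x)$ and small enough to keep the solution in its unit ball, both up to factors $P$.

\begin{proposition}\label{prop:updates}
Fix $\bar x$ with $\norm{\bar x}\le R^2$ and a vector $q$. With probability at least $1-1/(30J)$, Step~2 keeps at most $CJd\log R$ indices, $\tr M\le R^{13}$, and
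\begin{gather}
\norm u/R+\norm{H(\bar x)^\top u}\le P\norm u_M\quad\text{for all }u,\label{eq:dominate}\\
\norm q_M\le P\big(\norm q/R+\E|\ip{G(\bar x+\xi)}q|\big).\label{eq:contain}
\end{gather}
\end{proposition}

\begin{proof}
We have $\sigma_i\le R^6\le n$, so the sampling probabilities are valid. Condition on $y_1,\dots,y_n$. For any seminorm $f$, the sampling rule gives
\begin{equation}\label{eq:unbiased}
\E\sum_{i\ \mathrm{kept}}\frac{f(y_i)}{\sigma_i}=\frac1n\sum_{i=1}^nf(y_i).
\end{equation}
Let $Y=\sum_{i\ \mathrm{kept}}\norm{y_i}/\sigma_i$. Then $\E Y\le R^5$ and $\tr M\le dR^{-2}+Y^2$. Each update at least doubles $\det M$, and $\det(R^2M)\le(1+RY)^{2d}$. By Jensen's inequality, the expected number of kept indices is at most $Cd\log R$. This expectation equals $\E\sum_i\sigma_i/n$. Since $M$ only increases, the final matrix satisfies
\[
\E\,\frac1n\sum_{i=1}^n\norm{y_i}_{M^{-1}}\le Cd\log R .
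\]

Let $\psi_i$ be the conditional mean of $\psi(\xi)$ given that $[\bar x+\xi]$ equals the point at which $y_i$ was evaluated. By pairwise independence, Chebyshev's inequality and~\eqref{eq:score}, we have $\norm{H(\bar x)-\frac1n\sum_iy_i\psi_i^\top}\le1/R$ with probability at least $1-1/R$. In that event,
\[
\norm{H(\bar x)^\top u}\le\frac{\norm u}R+8k\,\norm u_M\,\frac1n\sum_{i=1}^n\norm{y_i}_{M^{-1}} .
\]
Also $\norm u/R\le\norm u_M$. Finally, $\norm q_M\le\norm q/R+\sum_{i\ \mathrm{kept}}|\ip{y_i}q|/\sigma_i$. By~\eqref{eq:unbiased}, the last sum has unconditional expectation at most $\E|\ip{G(\bar x+\xi)}q|+\norm q/R$. Markov's inequality, applied to these four expectations, proves the claims.
\end{proof}

\subsection{The key lemma: from one landmark to the whole domain}

We first turn the averaged bound~\eqref{eq:certificate} into an inequality at every point. It says that, along directions in which $Z$ is spread out, $G$ is close to an almost antisymmetric linear map.

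\begin{lemma}\label{lem:rigidity}
We have $\E|\ip{G(Z)}{m-z^\star}|\le C$. Moreover, if $\varphi$ is a random variable with $|\varphi|\le1$ and $\E\varphi=0$, then for all $z\in B_j$
\begin{gather}
\big|\ip{G(z)}{\E\varphi Z}+\ip{\E\varphi G(Z)}{z-m}\big|\le\ip{G(z)}{z-m}+C\omega(z),\label{eq:rigidity}\\
|\ip{\E\varphi G(Z)}{\E\varphi Z}|\le C.\label{eq:skew}
\end{gather}
\end{lemma}

\begin{proof}
The variable $V=\ip{G(z)-G(Z)}{z-Z}+\delta$ is nonnegative. By~\eqref{eq:certificate},
\[
0\le\E V\le\ip{G(z)}{z-m}+C\omega(z).
\]
Hence, for $y=m$ and for $y=z^\star$, the variable $\ip{G(Z)}{Z-y}$ is bounded below by $-C\omega(Z)$. Its mean is at most $C$, since $\norm y\le CR$. So its mean absolute value is at most $C$. Subtracting the two variables proves the first claim.

Using $\E\varphi=0$, we find
\[
\E\varphi V=-\ip{G(z)}{\E\varphi Z}-\ip{\E\varphi G(Z)}{z-m}+\E\varphi\ip{G(Z)}{Z-m}.
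\]
The last term is at most $C$ in absolute value, and $|\E\varphi V|\le\E V$. This proves~\eqref{eq:rigidity}.

Let $(\varphi',Z')$ be an independent copy of $(\varphi,Z)$. Put $z=Z'$ in the expression inside the absolute value in~\eqref{eq:rigidity}, multiply by $\varphi'$, and take expectations. The result is $2\ip{\E\varphi G(Z)}{\E\varphi Z}$. The right side of~\eqref{eq:rigidity} has mean at most $C$, which proves~\eqref{eq:skew}.
\end{proof}

The next lemma recovers~\eqref{eq:frozen} in the new variables with a factor $r$ on the left, while $\omega$ is multiplied only by the smaller factor $\Lambda$.

\begin{lemma}[Key lemma]\label{lem:key}
With probability at least $1-1/(10J)$, the size bounds of Proposition~\ref{prop:updates} and the following statements hold. The matrix $T$ is invertible, $\norm T\le2R^{1/100}$, and $c+TB_{j+1}\subseteq B_j$. The point $z_+^\star\coloneqq T^{-1}(z^\star-c)$ has norm at most $R$. There is a matrix $A'$ with $\norm{A'}\le\Lambda$ and $r^2|\ip{A'u}u|\le\Lambda\norm u^2$ for all $u$, such that
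\begin{equation}\label{eq:key}
r\,\norm{G'(z)-A'z}\le\ip{G'(z)}z+\Lambda\,\omega(z)\qquad\text{for all }z\in B_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{An ellipsoid determined by the law of $X$.}
Put
\[
Q=(I+RH(X))^{-1},\qquad \vartheta=\tfrac12(1-\norm v^2),\qquad \bar Q=\E[\vartheta Q].
\]
Given the index $t$ and $X_{t-1}$, the point $X$ is a $C^1$ function of $v$ with derivative $\sqrt R\,Q$. We have $v=-\nabla\vartheta$, and $\vartheta$ vanishes on the unit sphere. Integration by parts gives $\E[Zv^\top]=\sqrt R\,\bar Q$. Also $\E[Z\xi^\top]=\gamma I$, with $\gamma=1/(4(d+2k+2))$. Define
\[
\Sigma=R\,\bar Q\bar Q^\top+\gamma^2I,\qquad
\varphi_y=\ip{\Sigma^{-1}y}{\sqrt R\,\bar Qv+\gamma\xi},\qquad
Ky=\E[\varphi_yG(Z)].
\]
The matrices $\Sigma$ and $K$ are deterministic. We have $\E\varphi_y=0$, $\E\varphi_yZ=y$ and $|\varphi_y|\le2\norm y_{\Sigma^{-1}}$. Hence, for every $y$ with $\norm y_{\Sigma^{-1}}\le1/2$ and every $z\in B_j$,
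\begin{equation}\label{eq:ellipsoid}
\begin{gathered}
|\ip{G(z)}y+\ip{Ky}{z-m}|\le\ip{G(z)}{z-m}+C\omega(z),\\
|\ip{Ky}y|\le C,\qquad \norm{Ky-Ay}\le C,\qquad \norm{Ky}\le CR^2.
\end{gathered}
\end{equation}
The first two bounds are Lemma~\ref{lem:rigidity}. The third follows from $Ky-Ay=\E\varphi_yN(Z)$ and $\E\nu(X)\le C$. The fourth follows from~\eqref{eq:growth}.

\emph{One sample controls the ellipsoid.}
The lower bound on $H$ in Lemma~\ref{lem:smooth} gives $\norm{Qu}^2\le2\ip{Qu}u$. Therefore
\[
\E\big[\vartheta\norm{Qu}^2\big]\le2\norm u\,\norm{\bar Q^\top u}\le\frac{\ip{\Sigma u}u}{\gamma\sqrt R}.
\]
Summing over the columns of $\Sigma^{-1/2}$ gives $\E[\vartheta\norm{Q\Sigma^{-1/2}}^2]\le d/(\gamma\sqrt R)$. Moreover $\Pr(\vartheta\le t)\le2dt$. By Markov's inequality, Proposition~\ref{prop:landmark} and Lemma~\ref{lem:rigidity}, with probability at least $1-1/(30J)$ the sample $X$ satisfies
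\begin{equation}\label{eq:typical}
\norm{\Sigma^{-1/2}Q^\top}\le PR^{-1/4},\qquad \nu(X)\le P,\qquad
\E_\xi|\ip{G(X+\xi)}{m-z^\star}|\le P .
\end{equation}
Assume~\eqref{eq:typical}, the success of Step~1, and the conclusion of Proposition~\ref{prop:updates} for $q=c-z^\star$. Together these fail with probability at most $1/(10J)$.

Every $y$ can be written as $y=Q^\top(y+RH(X)^\top y)$. Since $\norm{H(X)-H(\bar x)}\le R^{-14}$, inequalities~\eqref{eq:typical} and~\eqref{eq:dominate} give
\begin{equation}\label{eq:gain}
\norm y_{\Sigma^{-1}}\le PR^{3/4}\norm y_M .
\end{equation}
Replacing $(X,m)$ by $(\bar x,c)$ changes the last quantity in~\eqref{eq:typical} by at most $1$, because $\norm G\le R^5$ and $\int\norm{\nabla\varrho}\le P$. Thus~\eqref{eq:contain} gives $\norm{c-z^\star}_M\le P$.

\emph{The new variables.}
Since $\tr M\le R^{13}$, rounding leaves
\[
\tfrac12R^{-99/100}\norm u\le\norm{Tu}_M\le2R^{-99/100}\norm u .
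\]
So $T$ is invertible, $\norm{z_+^\star}\le R$ and $\norm T\le2R^{1/100}$. With $\norm c\le CR$, this gives the inclusion of the domains and $\omega(c+Tz)\le CR^{1/50}\omega(z)$.

For $\norm u\le r$, inequality~\eqref{eq:gain} gives $\norm{Tu}_{\Sigma^{-1}}\le2PR^{-1/25}\le1/2$. We may therefore use~\eqref{eq:ellipsoid} with $y=Tu$ at the point $c+Tz$. By~\eqref{eq:growth} and the bound on $\norm{Ky}$, replacing $m$ by $c$ there only changes the constant. With $A'=-T^\top K^\top T$ we obtain
\[
|\ip{G'(z)-A'z}u|\le\ip{G'(z)}z+\Lambda\omega(z),\qquad |\ip{A'u}u|\le C .
\]
Taking the supremum over $\norm u\le r$ proves~\eqref{eq:key} and the bound on $\ip{A'u}u$.

It remains to bound $\norm{A'}$. By~\eqref{eq:dominate}, $\norm{T^\top H(\bar x)}\le1$. By~\eqref{eq:score} and~\eqref{eq:typical}, $\norm{H(\bar x)-A}\le P$. The third bound in~\eqref{eq:ellipsoid} now gives
\[
\norm{A'}\le\norm{T^\top AT}+C\norm T/r\le\norm T+P\norm T^2+1\le\Lambda.\qedhere
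\]
\end{proof}

Repeated rescaling would make the growth bound~\eqref{eq:growth} worse at each stage. The truncation in Step~4 restores it and preserves monotonicity.

\begin{lemma}\label{lem:truncation}
In the event of Lemma~\ref{lem:key}, $G_{j+1}$ is regular with solution $z_+^\star$ and defect $\delta_+\le U^C(\delta+2^{-b})$. For all $z\in B_{j+1}$,
\begin{equation}\label{eq:pullback}
\ip{G_j(\pi_j(z))}{\pi_j(z)-z^\star}\le R^{-1/8}\max\big\{0,\ip{G_{j+1}(z)}{z-z_+^\star}\big\}+\delta_+ .
\end{equation}
\end{lemma}

\begin{proof}
The map $G'$ satisfies~\eqref{eq:monotone} with solution $z_+^\star$. If $\norm\zeta\le r/10$, then Lemma~\ref{lem:key} gives
\[
\ip{G'(\zeta)}\zeta\le\tfrac1{10}\big(\ip{G'(\zeta)}\zeta+2\Lambda\big)+\tfrac1{100}\Lambda,
\]
so $\ip{G'(\zeta)}\zeta<\Lambda$. Hence Step~4 always has $1\le s\le1+10\norm z/r$.

All vectors and multipliers below are bounded by $U^C$. Thus rounding, the defect $\delta$, and replacing $\tau_-z$ by $\tau_+z$ each cause a negligible error. In the rest of the proof, relations hold up to such errors.

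Put $\zeta=z/s$. The inequalities~\eqref{eq:monotone} and~\eqref{eq:key} are preserved by convex combinations of values at one point, so the pairs $(\zeta,g)$ satisfy them. Also $\ip g\zeta\le\Lambda$, with equality if $s>1$. For two such triples,
\begin{equation}\label{eq:homogeneous}
\ip{sg-s'g'}{s\zeta-s'\zeta'}=ss'\ip{g-g'}{\zeta-\zeta'}+(s-s')\big(s\ip g\zeta-s'\ip{g'}{\zeta'}\big).
\end{equation}
If $s>s'$, then $\ip g\zeta=\Lambda\ge\ip{g'}{\zeta'}$, so the last term is nonnegative. This proves monotonicity of $z\mapsto sg$. Taking $(s',\zeta',g')=(1,z_+^\star,0)$ in~\eqref{eq:homogeneous} gives
\begin{equation}\label{eq:energy}
\ip{sg}{z-z_+^\star}\ge s\ip g{\zeta-z_+^\star}\ge0 .
\end{equation}
Thus $G_{j+1}$ satisfies~\eqref{eq:monotone}.

Multiplying~\eqref{eq:key} at $(\zeta,g)$ by $s$ gives
\[
r\norm{sg-A'z}\le s\ip g\zeta+s\Lambda+\Lambda\norm z^2/R^2\le\ip{sg}z+\Lambda\omega(z).
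\]
The last step is an equality for $s=1$, and it reduces to $2s\le s^2+1$ for $s>1$. The middle expression shows that $\norm{G_{j+1}(z)}\le r\norm z+s+\omega(z)$, which implies~\eqref{eq:growth}. Now divide the displayed inequality by $r$ and add $(1-1/r)\ip{sg}{z-z_+^\star}\ge0$ to its right side:
\[
\norm{sg-A'z}\le\ip{sg}{z-(1-1/r)z_+^\star}+\frac\Lambda r\,\omega(z).
\]
Multiplication by $r/(2\Lambda)$ gives~\eqref{eq:frozen} with matrix $rA'/(2\Lambda)$ and point $(1-1/r)z_+^\star$. A margin of $\omega(z)/2$ absorbs the errors, and the quadratic form of the new matrix is bounded by $\norm u^2/(2r)$.

Finally, $\ip g{\zeta-z_+^\star}$ is the weighted mean of the nonnegative numbers $\ip{G'(\tau_\pm z)}{\tau_\pm z-z_+^\star}$ when bisection is used. So in both cases $\ip{G'(\tau z)}{\tau z-z_+^\star}\le2\ip g{\zeta-z_+^\star}$. The left side is the left side of~\eqref{eq:pullback}. Inequality~\eqref{eq:energy} and $4\Lambda/r\le R^{-1/8}$ finish the proof.
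\end{proof}

\subsection{Global complexity}\label{subsec:global}

The matrix $M$ is ill-conditioned, so we apply it through exact modular arithmetic. The cost then depends only on the bit length of its entries.

\begin{lemma}\label{lem:cost}
Suppose that the size bounds of Proposition~\ref{prop:updates} hold. Then one value of $G_{j+1}$, of $\pi_j$, or of $\sigma_i$ can be computed with $(d\ell)^{O(1)}$ evaluations of $G_j$ and $O(db)$ additional bits.
\end{lemma}

\begin{proof}
We have $2^{-b}R^{-7}\le\sigma_i\le R^6$. Hence the entries of $M$ are dyadic numbers with $O(b)$ bits, and each can be recomputed by evaluating the $O(d\ell)$ kept vectors in turn. We claim that any minor of $M$, or of $M+y_iy_i^\top$, can be computed within the stated bounds.

After scaling, the minor is the determinant of an integer matrix $W$ of order at most $d$, and it has $O(db)$ bits. Go through the first $O(db)$ primes larger than $d$. Modulo each prime, compute $\tr W,\dots,\tr W^d$ by applying $W$ repeatedly to one coordinate vector at a time. This stores $O(d)$ residues. Newton's identities give $\det W$ modulo the prime, and Chinese remaindering accumulates the determinant in $O(db)$ bits. This proves the claim.

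Now $\norm{y_i}_{M^{-1}}^2=\det(M+y_iy_i^\top)/\det M-1$. If $\Delta_t$ is the leading principal minor of order $t$, with $\Delta_0=1$, then the first $t$ entries of column $t$ of $T_0$ are cofactors of the leading $t\times t$ block divided by $\sqrt{\Delta_{t-1}\Delta_t}$. So each entry of $T$ is determined by three minors. Step~4 needs $O(b)$ products with $T$ and $T^\top$, which we form entry by entry.
\end{proof}

\begin{theorem}[Nearly linear memory, subpolynomial dependence on accuracy]\label{thm:main}
Let $\varepsilon\in(0,1/2]$ and $\ell=\log(2d/\varepsilon)$. There is a randomized algorithm that uses $O(d\ell^2)$ bits of memory, makes at most
\[
\exp\Big(C\sqrt{\ell\log(d\ell)}\Big)
\]
queries, and, for every $F$ and $w^\star$ satisfying Assumption~\ref{ass:main}, returns with probability at least $9/10$ a point $\widehat w$ such that
\[
\ip{F(\widehat w)}{\widehat w-w^\star}\le\varepsilon .
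\]
For every $\beta\in(0,1)$, the number of queries is $O_\beta(d^{C/\beta}\varepsilon^{-\beta})$.
\end{theorem}

\begin{proof}
Run the method of Section~\ref{subsec:construction}, and stop if any of the resource bounds is exceeded. By Lemmas~\ref{lem:key} and~\ref{lem:truncation}, applied conditionally on the previous stages, all stages are regular with probability at least $9/10$. The induction is valid because the defects satisfy $\delta_j\le(2U^C)^{j+1}2^{-b}\le2^{-b/2}$ for large $C_1$.

At the last stage, $\ip{G_J(0)}{-z_J^\star}\le R^3$. Applying~\eqref{eq:pullback} $J$ times and undoing the definition of $G_0$ gives
\[
\tfrac14\ip{F(\widehat w)}{\widehat w-w^\star}\le R^{3-J/8}+(J+1)2^{-b/2}\le\varepsilon/4 .
\]

By Lemma~\ref{lem:cost}, one evaluation of $G_j$ costs $(d\ell)^{O(j)}$ queries to $F$. Constructing the next stage takes $R^{O(1)}$ evaluations of $G_j$. The total is $R^{O(1)}(d\ell)^{O(J)}$, which is the stated bound.

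Each stage stores $\bar x,c,a_0,a_1$ in $O(db)$ bits, together with $O(d\ell)$ kept pairs of $O(\log R)$ bits each. At any moment, at most one call per stage is active, and it holds $O(db)$ bits. The memory is therefore $O(Jdb+Jd\ell\log R)=O(d\ell^2)$.

The last statement follows from $C\sqrt{\ell\log(d\ell)}\le\beta\ell/4+C^2\beta^{-1}\log(d\ell)$.
\end{proof}

\begin{corollary}[Strongly monotone games]\label{cor:games}
Let the game gradient of an $h$-player game be $\mu$-strongly monotone and $L$-Lipschitz on $\R^d$, and put $\kappa=L/\mu$. Let $w^\star$ be the Nash equilibrium, and suppose that $\norm{w^\star}\le D$ and $\norm{F(0)}\le LD$. Given $\mu,L,D$ and the sets $S_i$, a point within $\varepsilon D$ of $w^\star$ can be found with probability at least $9/10$ under the bounds of Theorem~\ref{thm:main} with $\ell=\log(2d\kappa/\varepsilon)$.

If the game is unconstrained and $\lambda=\log(4d\kappa)$, then
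\[
O\big(d\lambda^2+d\log(1/\varepsilon)\big)\ \text{bits}\qquad\text{and}\qquad
\exp\Big(C\sqrt{\lambda\log(d\lambda)}\Big)\log(1/\varepsilon)\ \text{queries}
\]
suffice. The latter is $O_\beta(d^{C/\beta}\kappa^\beta\log(1/\varepsilon))$ for every $\beta\in(0,1)$.
\end{corollary}

\begin{proof}
Let $\mathcal S=S_1\times\dots\times S_h$, and let $e(w)$ be a fixed subgradient of $\dist(\cdot,\mathcal S)$ at $w$. We have $\norm{F(w^\star)}\le2LD$ and $\ip{F(w^\star)}{w-w^\star}\ge0$ on $\mathcal S$. Hence, for all $w\in\R^d$,
\[
\ip{F(w)+2LD\,e(w)}{w-w^\star}\ge\mu\norm{w-w^\star}^2 .
\]
The map $w\mapsto(F(Dw)+2LD\,e(Dw))/(3LD)$ satisfies Assumption~\ref{ass:main}. Theorem~\ref{thm:main} with accuracy $\varepsilon^2/(3\kappa)$ proves the first claim.

In the unconstrained case we restart. At the current point $w$, put $\rho=\norm{F(w)}$, so that $\norm{w-w^\star}\le\rho/\mu$. Stop if $\rho\le\mu\varepsilon D$. Otherwise apply the first claim, centred at $w$, with a radius in $[\rho/\mu,2\rho/\mu]$ and relative accuracy $1/(8\kappa)$. Round the result to a grid of mesh $\varepsilon D/(4\kappa\sqrt d)$. With probability at least $9/10$ the new residual is at most $\rho/2$, and we accept the point only in that case. After $O(\log(\kappa/\varepsilon))$ runs, the procedure has stopped with probability at least $9/10$. The current point takes $O(d\log(2d\kappa/\varepsilon))$ bits.
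\end{proof}

\begin{corollary}[Convex minimization]\label{cor:convex}
Let $f:\R^d\to\R$ be convex and $1$-Lipschitz, and let the oracle return a fixed subgradient at each point. An $\varepsilon$-minimizer of $f$ over the unit ball can be found with probability at least $9/10$ under the bounds of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Add to $f$ twice the distance to the unit ball. The sum is $3$-Lipschitz, and a minimizer of $f$ over the ball minimizes it globally. Apply Theorem~\ref{thm:main} to one third of its subgradient, with accuracy $\varepsilon/3$. By convexity, $\widehat w$ is an $\varepsilon$-minimizer of the sum. Projection on the ball does not increase the sum.
\end{proof}

\section{Comparison with Other Methods}\label{sec:comparison}

The table concerns unconstrained strongly monotone games at constant relative accuracy. It omits polylogarithmic factors in $d$ and $\kappa$.

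\begin{center}
\begin{tabular}{lll}
\toprule
Method & Memory & Gradient evaluations\\
\midrule
Extragradient & $d$ & $\kappa$\\
Cutting planes & $d^2$ & $d^{O(1)}$\\
Landmark method & $d$ & $d^{C/\beta}\kappa^\beta$ for every $\beta\in(0,1)$\\
\bottomrule
\end{tabular}
\end{center}

For example, if $\kappa=d^{\log d}$, the landmark method needs $d^{O(\sqrt{\log d})}$ evaluations, against $d^{\log d}$ for extragradient. The same holds for convex minimization at accuracy $\varepsilon=d^{-\log d}$, where the feasibility problem needs $\varepsilon^{-2+o(1)}$ queries with nearly linear memory~\cite{blanchard}. There is no conflict between the two results. A general separation oracle need not be monotone or repeat its answers, and our proof uses both properties. The lower bounds for minimization cited in the introduction are polynomial in $d$, so they are also consistent with Corollary~\ref{cor:convex}.

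We report no experiments. The exponents of $d$ are large, the method is centralized, and it relies on exact, repeatable gradient evaluations. It establishes what limited memory can achieve, and in its present form it is not a practical substitute for MultiLRSGA.

\section{Conclusion}\label{sec:conclusion}

Monotone games can be solved with nearly linear memory and a number of gradient evaluations that grows more slowly than any power of the condition number. The reason is Lemma~\ref{lem:key}: the gradients near one point of a noisy proximal trajectory give a global preconditioner, even when the game has a large antisymmetric part. A point and a list of addresses can therefore take the place of a dense matrix.

We do not know whether $(d\log\kappa)^{O(1)}$ evaluations are achievable with the same memory, or whether randomness is needed. A further question, closer to the playerwise design of~\cite{multi}, is whether each player can maintain its own landmarks from its own partial gradient.

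\end{document}
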